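# A mesh-independent neighbourhood of convergence for the primal-dual active set method for Cahn–Hilliard variational inequalities with generic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blank, Butz and Garcke proved that the primal-dual active set method for the discretized Cahn–Hilliard variational inequality converges locally on each fixed mesh. We show that, for an open and dense set of data, the neighbourhood of convergence does not shrink under mesh refinement. We assume that the dimension is at most three, that the meshes are shape regular with nonpositive off-diagonal stiffness entries, and that the parameter $c$ of the method is at least $h_{\min}^{-2}$. The model parameters and the time step are fixed, with the usual step restriction for the implicit scheme. Without damping or regularization, the method then reaches the exact discrete solution in a number of iterations polynomial in $h_{\min}^{-1}$. Two examples show that the result fails for exceptional data and for bounded $c$.

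**Mathematics Subject Classification.** 35K85, 49M15, 65K15, 65M60, 90C33.

**Keywords and phrases.** Cahn–Hilliard equation, active set methods, semi-smooth Newton methods, finite termination.

## 1. Introduction

The Cahn–Hilliard model describes how a mixture separates into phases while the amount of each component is preserved. With the double obstacle potential of Blowey and Elliott [3], the evolution is a variational inequality of fourth order. After discretization, each time step is a saddle point problem with bilateral constraints.

Blank, Butz and Garcke [2] solve this problem by a primal-dual active set method, which needs one linear system per iteration. They identify it with a semi-smooth Newton method and prove convergence near the discrete solution [2, Thm. 4.1 and Rem. 4.3]. Their mesh is fixed, and the proof does not control the neighbourhood under refinement. A function space analysis is not available, because the iterated multipliers are in general only measures.

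The method converges globally for unilateral problems with M-matrices or small perturbations of them [10], and under diagonal dominance conditions [11]. These results do not cover the present problem, which has two obstacles, a mass constraint and a nonlocal term that need not be small. For general matrices the method can cycle [1, 6]. Papadopoulos and Hintermüller [14] recently proved that active nodes of obstacle problems are released layer by layer, and gave a convergence rate that depends on the violation of dual feasibility.

More is known for other algorithms. The Schur–Newton method of Gräser and Kornhuber [8] converges globally, using damping and an obstacle problem in every iteration. Hintermüller, Hinze and Tber [9] work in function space after a Moreau–Yosida regularization. Christof and Wachsmuth [4] prove Newton differentiability of the solution map of the bilateral obstacle problem, which gives superlinear convergence of methods that evaluate this map.

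In this paper we keep the algorithm of [2] unchanged. For $d\le3$, for shape regular meshes with a discrete maximum principle, and for an open and dense set of data, we prove convergence from a neighbourhood whose size is independent of the mesh, provided $c\ge h_{\min}^{-2}$. We also bound the number of iterations polynomially (Theorem 4.1 and Corollary 4.1). The neighbourhood depends on the time step and the model parameters.

The proof uses a linear merit function, as do Hintermüller, Ito and Kunisch [10], who take the sum of the components. Our weight is instead the residual of a discrete torsion function, with opposite signs near the two contact sets. The nonlocal term and the interaction of the obstacles then enter with a factor that measures the uncertainty in the contact sets, and this factor is small uniformly in the mesh. As in [4], we use that the two contact sets are separated.

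Section 2 describes the admissible data, and Section 3 contains the finite element estimates. Convergence is proved in Section 4. Section 5 shows that the restrictions on the data and on $c$ cannot be omitted.

We now formulate the problem. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz polyhedron. We write $\Delta$ for the weak Neumann Laplacian, $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\bar v$ for the mean of $v$. Fix the model parameters $\gamma,\varepsilon>0$ and the time step $\tau>0$, and put $\alpha=\gamma\varepsilon^2$. The value $f$ from the previous time step belongs to
$$\mathcal D=\{f\in L^2(\Omega): |\bar f|<1\}.$$
One seeks $(u,w,\mu)\in H^1\times H^1\times L^2$ with
$$u-\tau\Delta w=f,\qquad -\alpha\Delta u+\mu=\varepsilon w+\sigma u+(1-\sigma)f,\qquad |u|\le1,\quad u\mu=|\mu|. \tag{1.1}$$
The last two conditions express complementarity. The semi-implicit scheme is $\sigma=0$ and the implicit scheme is $\sigma=1$. For $\sigma=1$ we always assume $\tau<4\gamma\varepsilon^3$, as in [2].

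## 2. The time discrete problem and strict complementarity

The assumption on $\tau$ gives
$$Q(v,y):=\alpha\|\nabla v\|^2+\sigma\tau(\nabla v,\nabla y)+\varepsilon\tau\|\nabla y\|^2\ge C^{-1}\big(\|\nabla v\|^2+\|\nabla y\|^2\big). \tag{2.1}$$
On a Lipschitz polyhedron, weak solutions of the Neumann problem with $L^2$ data belong to $H^s$ for some $s>3/2$, see [7]. We can therefore fix $p\in(3,6)$ such that they belong to $W^{1,p}\subset C(\overline\Omega)$. In particular, $u$ and $w$ in (1.1) are continuous.

**Lemma 2.1.** *For $f\in\mathcal D$, problem (1.1) has exactly one solution.*

*Proof.* Existence is obtained in Lemma 3.3. If $(v,y,\nu)$ is the difference of two solutions, testing gives $Q(v,y)+(\nu,v)=0$, and $(\nu,v)\ge0$. Since $\bar v=0$, we find $v=0$ and that $y$ is constant. On the nonempty open set $\{|u|<1\}$ we have $\varepsilon y=\nu=0$. Hence $y=\nu=0$. □

Let $X_0$ be the $H^1$-closure of the functions in $C^\infty(\overline\Omega)$ that vanish near the contact set $\{|u|=1\}$. It contains all $H^1$ functions that vanish near this set. Let
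$$X_1=\{v\in H^1:\ \mu v=0\text{ a.e.}\}\supset X_0 .$$
For a closed subspace $X\subset H^1$ put
$$\operatorname{tor}X=\max_{v\in X}\int_\Omega\big(2v-\alpha|\nabla v|^2-v^2\big).$$

**Definition 2.1.** We call $f\in\mathcal D$ *regular* if $\operatorname{tor}X_0=\operatorname{tor}X_1$.

**Remark 2.1.** Regularity follows from $X_0=X_1$, a strict complementarity condition of the type used in sensitivity analysis [13]. It holds, for example, if $\mu\ne0$ a.e. on the contact set and this set is the closure of an open set whose boundary in $\Omega$ is a compact Lipschitz hypersurface. The next lemma is related to Mignot's theorem on the density of points of differentiability [13].

**Lemma 2.2.** *Regular data are $L^2$-dense in $\mathcal D$. If $\sigma=0$, regular data with $|f|\le1$ are dense in $\mathcal D\cap\{|f|\le1\}$.*

*Proof.* Given $f\in\mathcal D$, put $q=\varepsilon w+(1+\sigma)u+(1-\sigma)f$ and $\langle v,z\rangle=\alpha(\nabla v,\nabla z)+(v,z)$. For $0<b\le1$ let $u_b$ minimize $\frac12\langle v,v\rangle-(q,v)$ subject to $|v|\le b$, so that $u_1=u$. The usual penalization argument gives $\mu_b:=q+\alpha\Delta u_b-u_b\in L^2$. Thus $u_b\in C(\overline\Omega)\cap H^2_{\rm loc}$, and $\mu_b$ equals $q\mp b$ a.e. on $\mathcal C_b^\pm=\{u_b=\pm b\}$ and vanishes elsewhere. Define $X_0(b)$ and $X_1(b)$ from these contact sets and multipliers.

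Let $a<b$. Testing the difference of the equations with $(\pm(u_b-u_a)-(b-a))^+$ gives $|u_b-u_a|\le b-a$. Consequently $\mathcal C_b^\pm\subset\mathcal C_a^\pm$, and $\pm\mu_a\ge b-a>0$ a.e. on $\mathcal C_b^\pm$.

Let $T\ge0$ be the maximizer for $X_1(a)$, and set
$$z=b-a\pm(u_a-u_b)\ge0,\qquad \phi=((b-a)T-z)^+ .$$
Then $\phi\in X_1(a)$, so $\mu_a\phi=\mu_b\phi=0$. Hence $\langle (b-a)T,\phi\rangle=(b-a)\int\phi=\langle z,\phi\rangle$, which gives $\phi=0$. Therefore
$$0\le(b-a)T\le b-a-|u_a-u_b|\le b-|u_b| .$$
For every $\delta>0$ the function $(T-\delta)^+$ vanishes near $\{|u_b|=b\}$, so $T\in X_0(b)$. We have proved
$$\operatorname{tor}X_1(a)\le\operatorname{tor}X_0(b)\le\operatorname{tor}X_1(b).$$
The second inequality is an equality wherever the monotone function $b\mapsto \operatorname{tor}X_1(b)$ is continuous.

Let $b\uparrow1$ through such points, and put $\delta u=u_b/b-u$ and $\delta q=q/b-q$. Define $\delta w$ by
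$$(\varepsilon-\tau\Delta)\delta w=\delta q-2\delta u\quad(\sigma=0),\qquad \varepsilon\,\delta w=\delta q-2\delta u\quad(\sigma=1),$$
and set $\delta f=\delta u-\tau\Delta\delta w$. Then $(u_b/b,\,w+\delta w,\,\mu_b/b)$ solves (1.1) with datum $f+\delta f$, which is regular as soon as it lies in $\mathcal D$.

For $\sigma=1$ we have $\Delta q\in L^2$. Moreover $\mu_b\to\mu$ in $L^2$, since $\mathcal C_b^\pm$ decreases to $\mathcal C_1^\pm$. Thus $\Delta\delta u\to0$ and $\delta f\to0$ in $L^2$.

For $\sigma=0$ we have $\delta f=\delta q-\delta u-\varepsilon\delta w\to0$ in $L^2$. If $f$ is bounded, the maximum principle gives convergence in $L^\infty$. The last assertion follows by first replacing $f$ with $(1-\delta)f$. □

## 3. Finite element discretization

Consider a conforming simplicial mesh with node set $J$, largest element diameter $h\le1$ and smallest element diameter $h_{\min}$. Let $S_h$ be the continuous piecewise linear functions, $\chi_i$ the nodal basis and $\pi_h$ the nodal interpolation. Let $h_i$ be the largest diameter of an element at node $i$, and put $m_i=\int\chi_i$.

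Fix $\varrho>0$. We call the mesh *admissible* if every element at node $i$ contains a ball of radius $\varrho h_i$, and
$$\kappa_{ij}:=-(\nabla\chi_i,\nabla\chi_j)\ge0\qquad(i\ne j).$$
The sign condition holds for nonobtuse meshes. Quasi-uniformity is not required. From now on all meshes are admissible, and constants $C$ depend on the mesh only through $\varrho$.

Products, inequalities and the parts $v^\pm=\max(\pm v,0)$ of discrete functions are understood at the nodes. We write $(v,z)_h=\sum m_iv_iz_i$, and $|v|_q$ for the corresponding lumped $L^q$ norm, which is uniformly equivalent to the usual one on $S_h$. Define
$$(Lv)_i=\frac1{m_i}\sum_{j\ne i}\kappa_{ij}(v_i-v_j),\qquad B=\alpha L+1,\qquad \rho(v,y)=Bv-(1+\sigma)v-\varepsilon y .$$
Then $(Lv,z)_h=(\nabla v,\nabla z)$. The norm given by
$$\|v\|_B^2=(Bv,v)_h=\alpha\sum_{i<j}\kappa_{ij}(v_i-v_j)^2+|v|_2^2$$
is equivalent to the $H^1$ norm. It does not increase under truncation to $[-1,1]$, and $\|vz\|_B\le|v|_\infty\|z\|_B+|z|_\infty\|v\|_B$. Shape regularity gives
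$$\sum_{j\neq i}\kappa_{ij}\le Cm_ih_i^{-2},\qquad h_i^3\le Cm_i,\qquad |Lv|_q\le Ch_{\min}^{-2}|v|_q\quad(q=1,\infty). \tag{3.1}$$

For $I\subset J$ let $B_I^{-1}g$ be the function $v$ with $Bv=g$ on $I$ and $v=0$ off $I$. This operator is symmetric for $(\cdot,\cdot)_h$ and preserves order. The *torsion function* $T_I=B_I^{-1}1$ satisfies $0\le T_I\le1$.

If $v+\tau Ly=a$ and $v'+\tau Ly'=a'$, direct calculation gives
$$(\rho(v,y),v)_h=Q(v,y)-(\sigma v+\varepsilon y,a)_h, \tag{3.2}$$
$$(\rho(v,y),v')_h-\varepsilon(a,y')_h=(\rho(v',y'),v)_h-\varepsilon(a',y)_h. \tag{3.3}$$
With $f_h=u_h^{n-1}$, the discrete problem (4.1)–(4.4) of [2] reads
$$u_h+\tau Lw_h=f_h,\qquad \rho(u_h,w_h)+\mu_h=(1-\sigma)f_h,\qquad |u_h|\le1,\quad u_h\mu_h=|\mu_h| . \tag{3.4}$$

The next two lemmas are discrete forms of the classical estimates of Stampacchia and Moser; compare [5, 12]. We write $\|\cdot\|_*$ for the norm of $W^{1,p'}$, $p'=p/(p-1)$. Since $p<6$, this space embeds compactly in $L^2$.

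**Lemma 3.1.** *Let $v\in S_h$ and $M\ge0$. Suppose $(Bv,\chi)_h\le M\|\chi\|_*$ for all $0\le\chi\in S_h$ that vanish at the nodes where $v\le0$. Then $v\le CM$.*

*Proof.* For $t\ge0$ take $\chi=(v-t)^+$ and put $n(t)=\sum_{v_i>t}m_i$. The support of $\chi$ has measure at most $(d+1)n(t)$. Since $\kappa_{ij}\ge0$,
$$\|\chi\|_B^2\le(Bv,\chi)_h\le CMn(t)^{1/2-1/p}\|\chi\|_B .$$
The embedding $H^1\subset L^6$ gives $n(t')\le (CM/(t'-t))^6\,n(t)^{3-6/p}$ for $t'>t$. As $3-6/p>1$, Stampacchia's iteration lemma [12, Ch. II, Lem. B.1] yields $n(CM)=0$. □

**Lemma 3.2.** *Let $\zeta,\eta:\overline\Omega\to[0,1]$ be Lipschitz, with $\zeta=1$ on each element on which $\eta\not\equiv0$. If $0\le v\in S_h$ and $Bv\le2v+g$ at the nodes where $\zeta>0$, then*
$$\|\eta v\|_B+|\eta v|_\infty\le C(|v|_1+|g|_2),$$
*where $C$ also depends on the Lipschitz constants.*

*Proof.* Put $z=\zeta^3v$. Then
$$\|z\|_B^2=(Bv,\zeta^6v)_h+\alpha\sum_{i<j}\kappa_{ij}v_iv_j(\zeta_i^3-\zeta_j^3)^2 .$$
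On an edge, $(\zeta_i^3-\zeta_j^3)^2\le Ch_i^2(\zeta_i^4+h_i^4)$, and the same bound holds with $j$ in place of $i$. Using $2v_iv_j\le v_i^2+v_j^2$ and (3.1), we obtain
$$\|z\|_B^2\le|g|_2|z|_2+C\sum_im_i\zeta_i^4v_i^2+C\sum_im_ih_i^4v_i^2 .$$
The last sum is at most $C\sum(m_iv_i)^2\le C|v|_1^2$. The preceding one is at most $|z|_6^{6/5}|v|_1^{4/5}$, because $\zeta^4v^2\le z^{6/5}v^{4/5}$. The Sobolev and Young inequalities give $\|z\|_B\le C(|v|_1+|g|_2)$. Since $\eta v=\eta z$, (3.1) gives the same bound for $\|\eta v\|_B$.

For $\chi\ge0$ we have
$$(B(\eta v),\chi)_h=(Bv,\eta\chi)_h+\alpha\sum_{i<j}\kappa_{ij}(\eta_i-\eta_j)\big(v_j(\chi_i-\chi_j)-\chi_j(v_i-v_j)\big).$$
The first term is at most $(2|z|_2+|g|_2)|\chi|_2$. In the sum we may replace $v$ by $z$. Estimating element by element bounds it by
$$C\int_\Omega(|z||\nabla\chi|+|\chi||\nabla z|)\le C\|z\|_B\|\chi\|_* .$$
Lemma 3.1 completes the proof. □

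**Lemma 3.3.** *If $|\bar f_h|<1$, then (3.4) has a solution. It is unique if $|u_h|<1$ at some node. If $h\to0$ and $f_h\to f\in\mathcal D$ in $L^2$, then $(u_h,w_h,\mu_h)$ converges weakly in $H^1\times H^1\times L^2$ to a solution of (1.1), and $u_h\to u$ uniformly.*

*Proof.* The system (3.4) consists of the optimality conditions for minimizing
$$\tfrac\alpha2\|\nabla v\|^2-\tfrac\sigma2|v|_2^2-(1-\sigma)(f_h,v)_h+\tfrac\varepsilon{2\tau}(L^{-1}(v-f_h),v-f_h)_h$$
on the polytope $\{|v|\le1,\ \bar v=\bar f_h\}$. Here $L^{-1}$ acts on functions of mean zero. Uniqueness follows as in Lemma 2.1.

Put $v=u_h-\bar f_h$ and $y=w_h-\bar w_h$. By (3.2),
$$Q(v,y)+(1-|\bar f_h|)|\mu_h|_1\le(v+\varepsilon y,f_h-\bar f_h)_h .$$
This bounds $\nabla u_h$, $\nabla w_h$ and $|\mu_h|_1$. Testing the second equation with $1$ bounds $\bar w_h$. At a node with $u_h=\pm1$ we have $\pm Lu_h\ge0$, so $|\mu_h|\le|\varepsilon w_h+\sigma u_h+(1-\sigma)f_h|$. Thus $|\mu_h|_2$ is bounded, and a subsequence of the triples converges weakly.

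If $\Pi_h$ is the $L^2$ projection onto piecewise constants, then
$$|(g,\chi)_h-(g,\chi)|\le C\|g\|\,\|\chi-\Pi_h\chi\|\qquad(g,\chi\in S_h). \tag{3.5}$$
We can therefore pass to the limit in the equations, and in $(\mu_h,u_h-\pi_h\psi)_h\ge0$ for smooth $\psi$ with $|\psi|\le1$. The limit solves (1.1). By uniqueness the whole sequence converges.

Finally, $g_h:=Bu_h-\pi_hu$ converges weakly in $L^2$ to $g=-\alpha\Delta u$, and
$$(B(u_h-\pi_hu),\chi)_h=(g_h,\chi)_h-(g,\chi)+\alpha(\nabla(u-\pi_hu),\nabla\chi).$$
The right-hand side is $o(1)\|\chi\|_*$ uniformly in $\chi$, by (3.5), the compact embedding in $L^2$, and $\pi_hu\to u$ in $W^{1,p}$. Apply Lemma 3.1 to $\pm(u_h-\pi_hu)$. □

## 4. Convergence of the primal-dual active set method

The following algorithm, with parameter $c>0$, is (PDAS-II) of [2].

**Primal-dual active set algorithm.**

1. Choose disjoint sets $A_0^\pm\subset J$ and put $k=0$.
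2. With $A_k=A_k^+\cup A_k^-$ and $I_k=J\setminus A_k$, solve
$$\begin{gathered}u_k+\tau Lw_k=f_h,\qquad \rho(u_k,w_k)+\mu_k=(1-\sigma)f_h,\\ u_k=\pm1\text{ on }A_k^\pm,\qquad \mu_k=0\text{ on }I_k.\end{gathered} \tag{4.1}$$
3. Put $A_{k+1}^\pm=\{\pm(u_k+\mu_k/c)>1\}$.
4. Stop if both sets are unchanged. Otherwise increase $k$ and return to step 2.

After a stop we continue the sequence as a constant. We measure the error of the active sets by
$$D_k=\max_\pm\max_{A_k^\pm}|u_h\mp1|+|\mu_h\mathbf 1_{I_k}|_2 ,$$
where a maximum over the empty set is zero. A small value of $D_k$ does not limit the number of wrongly classified nodes.

Fix a regular $f$ with solution $(u,w,\mu)$. Choose Lipschitz functions with values in $[0,1]$ as follows:

- $\zeta_\pm=1$ on $\{\pm u\ge0\}$ and $\zeta_\pm=0$ on $\{\pm u\le-\frac12\}$;
- $\eta_\pm=1$ on $\{\pm u\ge\frac12\}$ and $\eta_\pm=0$ on $\{\pm u\le\frac14\}$;
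- $\varphi\not\equiv0$ has support in $\{|u|<1\}$.

For $R>0$ define the sets of nodes
$$Z^\pm=\{\pm u_h\ge1-R\},\qquad Z=Z^+\cup Z^-,\qquad F=J\setminus Z .$$
Let $s=\pm1$ on $Z^\pm$ and $s=0$ on $F$. Throughout this section $R$, $h$ and $\|f_h-f\|$ are small. By Lemma 3.3 we may then assume that

- $Z^\pm\subset\{\pm u\ge\frac12\}$, $\varphi=0$ on $Z$, and $(\varphi,1)_h\ge\frac12\int\varphi$;
- Lemma 3.2 applies to the pairs $\zeta_\pm,\eta_\pm$;
- $\|u_h\|_B+|Bu_h|_2+|\mu_h|_2\le C$.

In particular $F\neq\emptyset$, and the discrete solution is unique. Constants may now depend on $f$, but **not on $R$**.

Our weight and the associated seminorm are
$$\ell=1-BT_F,\qquad N(v)=(\ell,|v|)_h .$$
Since $BT_F\le0$ on $Z$ and $B1=1$, we have
$$\ell=0\text{ on }F,\qquad \ell\ge1\text{ on }Z,\qquad (\ell,1)_h\le|\Omega| .$$
For $I\supset F$ put $\theta(I)=\|T_I-T_F\|_B$. The definitions give
$$B_I^{-1}\ell=T_I-T_F,\qquad \theta(I)^2=(T_I-T_F,1)_h . \tag{4.2}$$

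**Lemma 4.1.** *Let $F\subset I\subset J$ and $a,g,b\in S_h$. The system*
$$v+\tau Ly=a,\qquad \rho(v,y)=g\text{ on }I,\qquad v=b\text{ off }I \tag{4.3}$$
*has a unique solution, and*
$$|v|_\infty+|y|_\infty\le C(|a|_2+|g|_2+|b|_\infty).$$
*If $b=0$, then also $|v|_2+|y|_2\le C(|a|_1+|g|_1)$.*

*Proof.* Let $\tilde b=b$ off $I$ and $B\tilde b=0$ on $I$. The maximum principle gives $|\tilde b|_\infty\le|b|_\infty$. Subtracting $\tilde b$ from $v$ reduces the first estimate to the case $b=0$.

In this case (3.2) gives $Q(v,y)=(g,v)_h+(\sigma v+\varepsilon y,a)_h$. We have $\bar v=\bar a$, and testing the second equation with $\pi_h\varphi$ gives
$$|\bar y|\le C(\|v\|_B+\|\nabla y\|+|g|_2).$$
By (2.1) and Poincaré's inequality, $\|v\|_B+\|y\|_B\le C(|a|_2+|g|_2)$. The square system (4.3) is thus uniquely solvable. Now apply Lemma 3.1 to $\pm v$ and $\pm y$, using $Bv=g+(1+\sigma)v+\varepsilon y$ on $I$ and $By=y+\alpha(a-v)/\tau$.

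For the last assertion let $(v',y')$ solve (4.3) with data $a'=-y$, $g'=v$, $b'=0$. By (3.3),
$$|v|_2^2+\varepsilon|y|_2^2=(g,v')_h-\varepsilon(a,y')_h\le C(|a|_1+|g|_1)(|v|_2+|y|_2).\qquad\square$$

The next lemma replaces the monotonicity available for M-matrices.

**Lemma 4.2.** *Let $v+\tau Ly=0$, and let $\rho(v,y)=0$ on $F$. Then*
$$|v|_1+|y|_2\le CN(v). \tag{4.4}$$
*Suppose in addition that, for some $I\supset F$,*
$$sv\ge0\text{ off }I,\qquad s\rho(v,y)\ge0\text{ on }I. \tag{4.5}$$
*Then, with a constant $C_0$ independent of $I$,*
$$sv\ge-C_0N(v)\text{ on }Z,\qquad (s\ell,v)_h\ge(1-C_0\theta(I))N(v). \tag{4.6}$$

*Proof.* Let $(v',y')$ solve (4.3) on $F$ with $b'=0$, $g'=\operatorname{sign}v$ and $a'=-y/|y|_2$, where $a'=0$ if $y=0$. Put $G=g'+(1+\sigma)v'+\varepsilon y'$. By Lemma 4.1, $M:=|G|_\infty\le C$. Since $v'=B_F^{-1}G$, we have $|v'|\le MT_F$. Both $v'$ and $T_F$ vanish on $Z$, so $|Bv'|\le-MBT_F$ there. Hence
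$$|\rho(v',y')-g'|=|Bv'-G|\le M\ell$$
at all nodes. The left-hand side of (3.3) vanishes, and we get
$$|v|_1+\varepsilon|y|_2=(g'-\rho(v',y'),v)_h\le MN(v).$$
This proves (4.4).

Now assume (4.5). A node outside $Z^-$ with $v<0$ belongs to $I$ and has $\rho(v,y)\ge0$. At such a node,
$$Bv^-\le-Bv\le2v^-+\varepsilon|y| .$$
At nodes with $v^-=0$ we have $Bv^-\le0$. Thus Lemma 3.2 applies to $v^-$ with $\zeta_+,\eta_+$ and $g=\varepsilon|y|$. In the same way it applies to $v^+$ with $\zeta_-,\eta_-$. By (4.4), the function $z=\eta_+v^-+\eta_-v^+$ satisfies
$$\|z\|_B+|z|_\infty\le CN(v).$$
On $Z$ we have $z=(sv)^-$, which gives the first part of (4.6). Moreover $z$ vanishes off $I$, so (4.2) gives
$$(\ell,z)_h=(B(T_I-T_F),z)_h\le C\theta(I)N(v).$$
The second part follows from $(s\ell,v)_h=N(v)-2(\ell,z)_h$. □

For a solution of (4.1) write
$$e_k=u_k-u_h,\qquad y_k=w_k-w_h,\qquad E_k=|e_k|_\infty+|y_k|_\infty .$$
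Then
$$e_k+\tau Ly_k=0,\qquad\rho(e_k,y_k)=\mu_h-\mu_k. \tag{4.7}$$
The regularity of $f$ is used only in the following lemma.

**Lemma 4.3.** *For every $\theta_0>0$ there is $\delta>0$ with the following property. Let $R,h,\|f_h-f\|\le\delta$, and consider a solution of (4.1), for any active sets, with $E_k\le R$. If $I\supset F$ and $s\mu_k\le0$ on $I$, then $\theta(I)\le\theta_0$.*

*Proof.* The bound $E_k\le R$ implies $A_k^\pm\subset Z^\pm$. Let $\hat u$ be the nodal truncation of $u_h/(1-R)$ to $[-1,1]$, and put $\hat e=\hat u-u_h$. Then $|\hat e|\le R$ and
$$\|\hat e\|_B^2=\|\hat u\|_B^2-\|u_h\|_B^2-2(Bu_h,\hat e)_h\le CR .$$
Since $e_k-\hat e$ vanishes on $A_k$, (4.7) gives
$$(Be_k,e_k-\hat e)_h=(\mu_h+(1+\sigma)e_k+\varepsilon y_k,\ e_k-\hat e)_h\le CR .$$
Therefore $\|e_k\|_B\le C\sqrt R$. We have $u_h\mu_k\le0$ on $I$ and $\|u_hT_I\|_B\le C$, so
$$0\le(\mu_h,u_hT_I)_h\le(\rho(e_k,y_k),u_hT_I)_h\le C\sqrt R. \tag{4.8}$$

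Suppose the assertion fails along a sequence with $R\to0$, $h\to0$ and $f_h\to f$. For a subsequence, $T_I$ converges to some $T\ge0$ weakly in $H^1$ and strongly in $L^2$. As $u_h\to u$ uniformly, the nodal products $u_hT_I$ converge to $uT$ in $L^2$. Lemma 3.3, (3.5) and (4.8) give $\int|\mu|T=\int\mu uT=0$, that is, $T\in X_1$. By lower semicontinuity,
$$\limsup\,(T_I,1)_h=\limsup\big(2(T_I,1)_h-\|T_I\|_B^2\big)\le\operatorname{tor}X_1 .$$

On the other hand, $(T_F,1)_h$ is the maximum of $2(v,1)_h-\|v\|_B^2$ over all $v\in S_h$ that vanish on $Z$. If $\psi$ is smooth and vanishes near $\{|u|=1\}$, then $\pi_h\psi$ is eventually such a function. Hence $\liminf(T_F,1)_h\ge\operatorname{tor}X_0$. Regularity and (4.2) imply $\theta(I)\to0$, a contradiction. □

**Theorem 4.1.** *Let $d\le3$, let $f\in\mathcal D$ be regular, and assume $\tau<4\gamma\varepsilon^3$ if $\sigma=1$. There are $C_*\ge2$ and $r\in(0,1/C_*]$, depending only on $f,\Omega,\gamma,\varepsilon,\tau,\sigma,\varrho$, with the following property.*

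*On every admissible mesh with $h\le r$, and for every $f_h\in S_h$ with $\|f_h-f\|\le r$, problem (3.4) has a unique solution. Suppose that the initial sets and the parameter $c>0$ satisfy*
$$D_0\le r,\qquad c\ge C_*D_0h_{\min}^{-2}; \tag{4.9}$$
*in particular, any $c\ge h_{\min}^{-2}$ is allowed. Then:*

*(i) All iterates are well defined, no node passes directly from one active set to the other, and*
$$\sup_k\big(|u_k-u_h|_\infty+|w_k-w_h|_\infty\big)+\sum_{k\ge0}|u_{k+1}-u_k|_1\le C_*D_0 .$$

*(ii) For all $k\ge0$,*
$$|u_k-u_h|_1+|w_k-w_h|_2\le C_*(1-h_{\min}^2/C_*)^kD_0 .$$

*(iii) The algorithm stops with the exact solution of (3.4) after at most $C_*|J|\,h_{\min}^{-2}|\log h_{\min}|$ iterations.*

*Proof.* Take $\theta_0=1/(2C_0)$ in Lemma 4.3, fix a sufficiently small $R\le\delta$, and let $r\le R$. Put
$$\Lambda_k=(s\ell,e_k)_h,\qquad v_k=u_k-u_{k+1}.$$

*Step 1: the linear systems.* If $A_k^\pm\subset Z^\pm$, then (4.1) is uniquely solvable by Lemma 4.1. Applying that lemma to (4.7), first on $I_k$ and then on $F$, gives
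$$E_k\le CD_k,\qquad E_k\le C\max_Z|e_k|. \tag{4.10}$$
This applies to $k=0$, since $D_0\le R$.

*Step 2: the iterates stay close.* We prove $E_k\le C_1D_0$ by induction. The constant $C_1$ is determined below and is at least the constant in (4.10). We then take $C_*$ large and $r\le\min(R/C_1,1/C_*)$.

Suppose the bound holds for all $j\le k$. Then $E_j\le R$ and $A_j^\pm\subset Z^\pm$. By (4.7), (3.1) and (4.9),
$$s\mu_j\ge-Ch_{\min}^{-2}E_j\ge-2c\quad\text{on }A_j,$$
provided $C_*$ is large compared with $C_1$. Thus no node passes from $A_j^\pm$ to $A_{j+1}^\mp$. An inactive node enters $A_{j+1}^\pm$ only if $\pm u_j>1$, and it then lies in $Z^\pm$. Consequently, for $j\le k$,
$$A_{j+1}^\pm\subset Z^\pm,\qquad su_j\ge1\text{ on }A_{j+1},\qquad s\mu_j\le0\text{ on }I_{j+1}. \tag{4.11}$$
So iterate $k+1$ exists, and Lemma 4.3 gives $\theta(I_j)\le\theta_0$ for all $j\le k+1$.

The pair $(e_j,y_j)$ satisfies the hypotheses of Lemma 4.2 with $I=I_j$. Indeed, $se_j=1-|u_h|$ on $A_j$, and its residual $\rho$ on $I_j$ is $\mu_h$. The pair $(v_j,w_j-w_{j+1})$ satisfies them with $I=I_{j+1}$, by (4.11) and because its residual is $\mu_{j+1}-\mu_j$. Hence
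$$\Lambda_j\ge\tfrac12N(e_j)\quad(j\le k+1),\qquad \Lambda_j-\Lambda_{j+1}\ge\tfrac12N(v_j)\quad(j\le k). \tag{4.12}$$
Summation gives
$$N(e_{k+1})+\sum_{j\le k}N(v_j)\le2\Lambda_0\le2|\Omega|E_0 . \tag{4.13}$$
The pointwise estimate in (4.6) yields, on $Z$,
$$-C_0N(e_{k+1})\le se_{k+1}=se_0-\sum_{j\le k}sv_j\le E_0+C_0\sum_{j\le k}N(v_j).$$
By (4.10) and (4.13), $E_{k+1}\le CD_0$ with a constant independent of $k$ and of $C_1$. This determines $C_1$ and closes the induction. Together with (4.4) and (4.13), it proves (i).

*Step 3: contraction.* Consider the primal and dual violations
$$\xi=s(|u_k|-1)^+,\qquad \nu=s(s\mu_k)^- .$$
Where $\xi\ne0$, it equals $v_k$. Where $\nu\neq0$, it equals $\rho(v_k,w_k-w_{k+1})$. By (3.1) and (4.4),
$$|\xi|_1\le N(\xi)\le N(v_k),\qquad|\nu|_1\le Ch_{\min}^{-2}N(v_k).$$

Let $I_*=\{|u_h|<1\}$. The exact solution solves (4.1) with inactive set $I_*$, so $\theta(I_*)\le\theta_0$. Let $(v,y)$ solve (4.3) on $I_*$ with
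$$a=-\xi,\qquad g=\nu-\rho(\xi,0),\qquad b=0 .$$
The pair $(v+\xi-e_k,\ y-y_k)$ solves the homogeneous first equation. Its residual on $I_*$ is $\nu+\mu_k=s(s\mu_k)^+$. Off $I_*$ we have
$$s(v+\xi-e_k)=(|u_k|-1)^+-(su_k-1)\ge0 .$$
Lemma 4.2 gives $(s\ell,v+\xi-e_k)_h\ge0$, and hence $\Lambda_k\le N(v)+N(\xi)$.

Now $v=B_{I_*}^{-1}G$ with $G=g+(1+\sigma)v+\varepsilon y$. By (4.2) and the last assertion of Lemma 4.1,
$$N(v)\le(B_{I_*}^{-1}\ell,|G|)_h\le|G|_1\le C(|a|_1+|g|_1)\le Ch_{\min}^{-2}N(v_k).$$
Thus $\Lambda_k\le Ch_{\min}^{-2}N(v_k)$, and (4.12) gives
$$0\le\Lambda_{k+1}\le(1-h_{\min}^2/C)\Lambda_k. \tag{4.14}$$
Assertion (ii) follows from (4.4) and (4.12). In particular, the algorithm can stop only at the solution.

*Step 4: termination.* We use an elimination argument of the kind Ye [15] used for policy iteration. Put
$$\omega_k=\max\Big\{\max_{A_k}(1-|u_h|),\ \max_{I_k}|\mu_h|\Big\}.$$
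By (4.10), $\Lambda_k\le C\omega_k$. Conversely, (4.7), (3.1), (4.10) and (4.12) give
$$\omega_k\le Ch_{\min}^{-2}E_k\le Ch_{\min}^{-2}\max_Z|e_k|\le Ch_{\min}^{-5}\Lambda_k .$$
By (4.14) there is an integer $k_0\le Ch_{\min}^{-2}|\log h_{\min}|$ such that $\omega_{k+k_0}\le\omega_k/2$ for all $k$. A positive $\omega_k$ is one of the at most $|J|$ nodal values of $1-|u_h|+|\mu_h|$. Hence $\omega_k=0$ for $k=k_0|J|$. From this index on, all iterates equal $(u_h,w_h,\mu_h)$, and the stopping test is met at most one iteration later. □

**Corollary 4.1.** *Let $\mathcal G$ be the set of $f\in\mathcal D$ for which the conclusion of Theorem 4.1 holds with some $r$ and $C_*$.*

*(i) $\mathcal G$ is open and dense in $\mathcal D$ for the $L^2$ topology. If $\sigma=0$, then $\mathcal G\cap\{|f|\le1\}$ is also dense in $\mathcal D\cap\{|f|\le1\}$.*

*(ii) Let $f\in\mathcal G$, let the mesh and $f_h$ be as in the theorem, and let $c\ge h_{\min}^{-2}$. If $|\tilde u-u_h|_\infty\le r/2$, then assertions (i)–(iii) of the theorem hold for $A_0^\pm=\{\pm\tilde u\ge1-r/2\}$.*

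*Proof.* If $r$ works for $f$, then $r/2$ works for all data within distance $r/2$ of $f$. Density follows from Lemma 2.2. In (ii), all contact nodes of $u_h$ are active and $|u_h\mp1|\le r$ on $A_0^\pm$, so $D_0\le r$. □

**Remark 4.1.** No strict complementarity is required of the discrete solution. By Lemma 3.3, one sufficiently accurate coarse solution can serve as $\tilde u$ for all sufficiently fine discretizations. The condition on $c$ makes precise the heuristic of [2, Sect. 5] that $c$ should prevent direct changes between the two active sets.

**Remark 4.2.** The radius $r$ comes from a compactness argument and depends on $\tau$ and $\varepsilon$. We do not claim that the active sets of the previous time step always satisfy $D_0\le r$. Nor do we claim that the powers of $h_{\min}$ are optimal; lower bounds are given in Proposition 5.2.

## 5. Examples

Both examples use the semi-implicit scheme and uniform meshes in one dimension.

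### Example 1: cycles arbitrarily close to the solution

**Proposition 5.1.** *Let $\Omega=(0,1)$ and $\sigma=0$. There are $\gamma,\varepsilon,\tau$, a continuous $f$ with $|f|<1$, and $f_h\to f$ uniformly on the meshes $h=1/(20n)$, such that the following holds for large $n$. The initial sets $A_0^\pm=\emptyset$ satisfy $D_0\le h^4$, and for every $c\ge h$ the algorithm cycles with period three. In particular $f\notin\mathcal G$.*

*Proof.* Let
$$P_1=[0,\tfrac3{10}]\cap\tfrac1{20}\mathbb Z,\qquad P_2=\{\tfrac25\},\qquad P_3=[\tfrac35,1]\cap\tfrac1{20}\mathbb Z,$$
and let $P$ be their union. The Neumann Green's function of mean zero is
$$G(x,x')=\tfrac13-\max(x,x')+\tfrac12(x^2+x'^2).$$
Its restriction to $P\times P$ is positive definite.

We first study an iteration on subsets of $P$. Given $g:P\to\mathbb R$ and $A\subset P$, determine $X=\sum_{x\in A}\nu_xG(\cdot,x)$ by $X=g$ on $A$. Update $A$ by these rules:

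- A point of $P_1$ outside $A$ enters if and only if $X>g$. A point of $P_1\cap A$ stays if and only if $\nu_x<0$.
- On $P_2\cup P_3$ both inequalities are reversed.

We construct $g$ for which
$$\emptyset\to P_1\cup P_3\to P_2\cup P_3\to\emptyset, \tag{5.1}$$
with every decision made by a strict inequality.

The function $Y=-G(\cdot,\frac25)$ equals $-\frac1{75}-\frac{x^2}2$ for $x\le\frac25$ and $\frac{13}{150}-\frac{(1-x)^2}2$ for $x\ge\frac25$. Thus $Y\le-\frac1{75}$ on $P_1$, $Y(\frac25)=-\frac7{75}$, and $Y\ge\frac1{150}$ on $P_3$. For small $\beta>0$ put
$$g=-\beta\ \text{ on }P_1,\qquad g=Y-\beta\sum_{x\in P_3}G(\cdot,x)\ \text{ on }P_2\cup P_3 .$$
The signs of $g$ give the first arrow in (5.1). For $A=P_2\cup P_3$ the coefficients $\nu_x$ are $-1$ and $-\beta$, and $X<g$ on $P_1$. This gives the third arrow.

By continuity it suffices to check the second arrow for $\beta=0$. Let $\Pi$ be the piecewise linear interpolant of $g$ on $P_1\cup P_3$. Between consecutive points $x'<x''$ of this set,
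$$X(x)=\Pi(x)-\tfrac\lambda2(x-x')(x''-x),$$
where $\lambda$ is determined by $\int X=0$. There are fourteen gaps of length $\frac1{20}$ and one of length $\frac3{10}$, so their cubes sum to $\frac{23}{800}$. Also $\int\Pi=\frac{299}{12000}$. Hence $\lambda=\frac{52}5$, and
$$X(\tfrac25)=\tfrac1{450}-\tfrac{13}{125}<-\tfrac7{75}=g(\tfrac25).$$
Each $\nu_x$ equals $\lambda/2$ times the total length of the adjacent gaps, minus the jump of $\Pi'$ at $x$, where $\Pi'=0$ outside $[0,1]$. This jump is nonpositive except at $\frac3{10}$ and $\frac35$. There it is less than $\frac38<\frac\lambda2\cdot\frac7{20}$. So all $\nu_x$ are positive, which proves (5.1).

We now realize this iteration in the discrete problem. Choose a smooth $u$ with $u'(0)=u'(1)=0$, with $u=1$ on $P_1$, $u=-1$ on $P_2\cup P_3$, and $|u|<1$ elsewhere. For $0<t\le h^3$ define
$$u^0=\pi_hu-t\sum_{x\in P}g(x)\chi_x,\qquad(\varepsilon+\tau L)w^0=\alpha Lu^0-u^0,\qquad f_h=\alpha Lu^0-\varepsilon w^0 .$$
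Then $(u^0,w^0,0)$ is the iterate for empty active sets. As $h\to0$ we have $Lu^0\to-u''$ uniformly. Hence $f_h\to f=-\alpha u''-\varepsilon w$ uniformly, where $(\varepsilon-\tau\Delta)w=-\alpha u''-u$. Fix $\alpha$ with $|\bar u|+\alpha\|u''\|_\infty<1$. As $\tau/\varepsilon\to\infty$, $f$ tends uniformly to $\bar u-\alpha u''$. So $|f|<1$ for large $\tau/\varepsilon$.

Suppose $A^+\subset P_1$ and $A^-\subset P_2\cup P_3$. The corresponding iterate is $u^0+tX$, where
$$X=\sum_{x\in A}\nu_xG_h(\cdot,x),\qquad X=g\text{ on }A,\qquad \mu(x)=-t\alpha\nu_x/m_x .$$
Here $G_h(\cdot,x)$ has mean zero and solves
$$\Big(L+\frac\varepsilon{\alpha\tau}L^{-1}\Big)G_h(\cdot,x)=\frac{\chi_x}{m_x}-1 .$$
Without the $L^{-1}$ term, the solution is $\pi_hG(\cdot,x)$ minus its mean. That term changes the solution by $O(\varepsilon/(\alpha\tau))$, uniformly in $h$. For a fixed large $\tau/\varepsilon$ and all small $h$, the matrix $G_h|_{P\times P}$ is therefore positive definite, and the strict inequalities in (5.1) persist.

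The functions $X$ do not depend on $t$. If $t=t(h)$ is small enough, all nodes outside $P$ stay inactive, and for $c\ge h$ no node of $P$ is assigned to the opposite obstacle. The algorithm then follows (5.1).

Finally, the complementarity problem on $P$ with the positive definite matrix $G_h$ has a solution $X_*$. For small $t$, the function $u^0+tX_*$ is the solution $u_h$ of (3.4). Thus $D_0=|\mu_h|_2=O(t)$ for fixed $h$, and we can arrange $D_0\le h^4$. □

### Example 2: the parameter $c$ and the number of iterations

Let $\Omega=(-\pi,\pi)$, $\alpha=1$ and $\sigma=0$. Put $f(x)=\sin x$ for $|x|\le\pi/2$ and $f(x)=\operatorname{sign}x$ otherwise. Then $u=f$, $w=0$ and $|\mu|=1$ a.e. on the contact set, so $f$ is regular. Take uniform meshes containing $0$, and
$$f_h=\pi_hf,\qquad A_0^\pm=\{\pm x\ge\pi/2-\delta\}.$$

**Proposition 5.2.** *For all small $\delta>0$ and all $h\le h_0(\delta)$ we have $D_0\le\delta^2$, and:*

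*(i) if $c\le\delta/(8h)$, the algorithm never stops;*

*(ii) if $c\ge h^{-2}$, it stops, but needs at least $\delta/(2h)-1$ iterations.*

*Proof.* By Lemma 3.3, $u_h\to f$ and $w_h\to0$ uniformly. For small $h$ we thus have $\mu_h=0$ on $I_0$ and $D_0\le\delta^2$. By (4.10), $|w_0|_\infty\le C\delta^2$. Let $x_0$ be the first node of $A_0^+$.

(i) The system (4.1) is uniquely solvable whenever $I_k\ne\emptyset$, by [2, Lem. 4.1]. By induction all iterates are odd and the node $0$ stays inactive. Since $\bar w_k=0$, the proof of Lemma 4.1 applies without the test function $\varphi$ and gives $|u_k|_\infty+|w_k|_\infty\le C$. Hence $|Lu_k|\le C$ on $I_k$. Comparison with a parabola on each interval of inactive nodes shows that $|u_k|\le1+Ch$ at every neighbour of an active node.

The function $u_0-f_h$ vanishes at $0$ and is $O(\delta^2)$ at $x_0$. Between these nodes, $L(u_0-f_h)=\varepsilon w_0+O(h^2)$. Its difference quotients on $[0,x_0]$ are therefore $O(\delta^2)$. Since $f'(\pi/2-\delta)=\sin\delta$, we get $1-u_0(x_0-h)\ge\delta h/2$. Consequently
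$$\mu_0(x_0)\le C-\frac\delta{2h}<-2c,\qquad \mu_0(x_0+h)=(\varepsilon w_0+f_h)(x_0+h)>0 .$$
So $x_0\in A_1^-$ and $x_0+h\in A_1^+$.

Whenever these two nodes lie in opposite active sets, the one in $A_k^\pm$ has $\pm Lu_k\ge(2-Ch)h^{-2}$, and hence $\pm\mu_k\le-h^{-2}<-2c$. They exchange their sets in every later iteration.

(ii) Theorem 4.1 gives termination and $|w_k|_\infty\le C\delta^2$. We use the layer-by-layer argument of [14]. If a node $x\ge x_0$ and all its neighbours lie in $A_k^+$, then $\mu_k=\varepsilon w_k+f_h>0$ there, so it stays active. Thus $A_k^+\supset\{x\ge x_0+kh\}$. Since $u_h<1$ for $x\le\pi/2-\delta/2$, termination requires $x_0+kh>\pi/2-\delta/2$. As $x_0<\pi/2-\delta+h$, this gives $k\ge\delta/(2h)-1$. □

Thus no choice $c=o(h^{-1})$ gives a mesh-independent neighbourhood in the sense of Theorem 4.1, even for regular data. Oscillations for small $c$ were observed numerically in [2, Sect. 5]. Part (ii) shows that the number of iterations in Theorem 4.1 cannot be bounded independently of the mesh.
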